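# The symmetry threshold of penalized kernel sum-of-squares prediction bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel sum-of-squares models produce adaptive prediction bands by enclosing every training residual. Allain, Da Veiga and Staber (2026) learn the two sides of such a band separately and pull them together with a penalty, so that symmetry is recovered as the penalty tends to infinity. In this work, we ask how much penalty symmetry actually requires. First, we show that their operator penalty gives exact symmetry beyond a finite threshold, which we compute from a single symmetric fit, whereas their training set penalty never does. Second, we determine how this threshold grows when the noise is perfectly symmetric. For Gaussian noise, the required penalty diverges with the sample size $n$ for every continuous, strictly positive definite, normalized kernel. For noise density proportional to $e^{-|z|^\beta}$ and a Matérn kernel of smoothness $\nu$, it is of order
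$$(\log n)^{\frac1\beta-\frac{D}{4\nu+2D}}$$
up to a factor $\sqrt{\log\log n}$, where $D$ is the dimension of the contact measure of a deterministic obstacle problem. When $D>0$, the ability of a fixed penalty to recognize symmetric noise therefore has a phase transition at $\beta=2+4\nu/D$. We also give a data-driven penalty that returns symmetric bands with a prescribed probability in finite samples.

## 1. Introduction

Conformal prediction turns any score function into prediction intervals with marginal coverage, but the shape of these intervals is inherited from the score. Liang (2022), Fan et al. (2023) and Allain et al. (2025) learn this shape by convex programming, with a non-negative function constrained to cover all training residuals. Kernel sum-of-squares (kSoS) functions (Marteau-Ferey et al., 2020) are a natural model for this task.

Since residuals may be skewed, Allain et al. (2026) fit one kSoS function for each side of the band and penalize their difference. They identify the limit of infinite penalty and bound the gap between the two sides by the value of the penalty term. In practice, they select the intensity by cross-validation and a rank test, with a fixed default for noise that is declared symmetric. This leaves a basic question open: if the noise really is symmetric, how large must the penalty be for the band to be symmetric?

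Experience with the lasso suggests that a small penalty should suffice in large samples, because the evidence for asymmetry averages out. We show that this fails. The band rests on a few extreme residuals, and only their signs are averaged. The outcome depends on the tail of the noise, the smoothness of the kernel and even the shape of the input domain.

**Contributions.** After recalling the framework in Section 2, we give in Section 3 an exact formula for the threshold, a lower bound valid for all kernels and designs, and our main result, which identifies the growth exponent for Matérn kernels. The proofs combine an inequality for the Lagrange multipliers of a random convex program (Lemma A.4), which prevents contact points from clustering, with a stability estimate for the contact measure (Lemma A.6). In Section 4, we compute the exponent for spheres, balls and polytopes, including two test cases of Allain et al. (2026) at large lengthscales.

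## 2. Kernel sum-of-squares bands and symmetry

**Penalized bands.** Let $\mathcal X\subset\mathbb R^d$ be compact. Let $k$ be a continuous, strictly positive definite kernel with $k(x,x)=1$, with Hilbert space $\mathcal H$ and feature map $\phi$. For an operator $A$ and a signed measure $\mu$, write
$$\Phi_x=\phi(x)\otimes\phi(x),\qquad f_A(x)=\langle A,\Phi_x\rangle,\qquad S(\mu)=\int\Phi_x\,d\mu(x).$$
We denote the nuclear, Frobenius and operator norms by $\|\cdot\|_\star$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$, the positive part of an operator by $[\cdot]_+$, and the mass of a positive measure by $|\mu|$.

The predictive model $\widehat m$ is fixed. The residuals $r_i=Y_i-\widehat m(X_i)$, $i\le n$, have sizes $y_i=|r_i|$ and signs $\varepsilon_i$. Throughout, the $X_i$ are distinct, the $r_i$ are non-zero, and $P_n$ is the empirical law of the $X_i$. Fix $b,\lambda_1\ge0$ and $\lambda_2>0$, and set
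$$J(A)=b\int f_A\,dP_n+\lambda_1\|A\|_\star+\lambda_2\|A\|_F^2$$
if $A\succeq0$, and $J(A)=+\infty$ otherwise. With the same kernel and regularization on both sides, the problem of Allain et al. (2026) with *operator penalty* is
$$
\begin{aligned}
\min\quad&J(A_{\rm low})+J(A_{\rm up})+\lambda\|A_{\rm low}-A_{\rm up}\|_\star+\lambda'\|A_{\rm low}-A_{\rm up}\|_F^2\\
\text{s.t.}\quad&-f_{A_{\rm low}}(X_i)\le r_i\le f_{A_{\rm up}}(X_i),\qquad i\le n,
\end{aligned}\tag{1}
$$
where $\lambda,\lambda'\geq 0$. Their *training set penalty* replaces the last two terms by a multiple of $\sum_i(f_{A_{\rm low}}(X_i)-f_{A_{\rm up}}(X_i))^2$. We call the band *symmetric* if $f_{A_{\rm low}}=f_{A_{\rm up}}$. Conformal calibration adds the same quantile to both sides and does not affect this property.

**Symmetric bands.** Imposing $A_{\rm low}=A_{\rm up}$ gives
$$\min J(A)\quad\text{s.t.}\quad f_A(X_i)\ge y_i,\qquad i\le n.\tag{2}$$
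Let $\widehat A$ be the solution and $\gamma\in\mathbb R_+^n$ the vector of Lagrange multipliers, which is unique (Lemma A.1). We call $I=\{i:\gamma_i>0\}$ the set of *contact points* and $\widehat\mu=\sum_i\gamma_i\delta_{X_i}$ the *contact measure*. Besides feasibility, the optimality conditions are
$$2\lambda_2\widehat A=[S(\widehat\mu)-bS(P_n)-\lambda_1\mathrm{Id}]_+,\qquad f_{\widehat A}(X_i)=y_i\ \text{ for }i\in I.\tag{3}$$

**Thresholds of penalized estimators.** That a non-smooth penalty can become exact at finite intensity is classical (Han and Mangasarian, 1979). Giacobino et al. (2017) call this intensity the zero-thresholding function, compute it for many estimators, and tune the penalty at a quantile of its null law. Sardy et al. (2017) turn it into a test. Section 3.2 follows this principle. In their regression examples, the threshold is a norm of a score to which all observations contribute. Here it depends on the contact measure, whose behavior is the main object of our analysis. Active constraints are also central in scenario optimization, where their observed number certifies the risk (Campi and Garatti, 2021). We need to control their number, locations and weights in advance.

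## 3. The symmetry threshold

On $\mathcal H_n=\operatorname{span}\{\phi(X_i)\}$, define
$$T=\sum_i\varepsilon_i\gamma_i\Phi_{X_i},\qquad N=[\lambda_1\mathrm{Id}+bS(P_n)-S(\widehat\mu)]_+ .$$

**Theorem 3.1 (Exact threshold).** *For every $\lambda'\ge0$, the band given by (1) is symmetric if and only if*
$$\lambda\ \ge\ \lambda_n^\star:=\min\{\|T-Z\|_{\rm op}:\ -N\preceq Z\preceq N\},$$
*and then $A_{\rm low}=A_{\rm up}=\widehat A$. Moreover, $\lambda_n^\star>0$ and*
$$\frac{|\sum_i\gamma_ir_i|}{\operatorname{Tr}\widehat A}\ \le\ \lambda_n^\star\ \le\ \|T\|_{\rm op}.\tag{4}$$
*With the training set penalty, the band is not symmetric at any finite intensity.*

The proof is in Appendix A.1. The two penalties have similar limits, but only the operator penalty can select the symmetric model. Note that $\gamma$ and $N$ do not depend on the signs of the residuals.

### 3.1 Growth under symmetric noise

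**Assumption 3.2.** We have $r_i=\sigma(X_i)\xi_i$, where $\sigma$ is continuous and positive on $\mathcal X$. The $\xi_i$ are i.i.d., independent of the design, with density proportional to $e^{-|z|^\beta}$ for some $\beta\ge1$.

Gaussian noise corresponds to $\beta=2$. The smallest penalty that gives a symmetric band with probability $1-\alpha$ is
$$\Lambda_n(\alpha)=\min\{\lambda:\ \mathbb P(\lambda_n^\star\le\lambda)\ge1-\alpha\}.$$
Below, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is large. Matérn kernels are isotropic, with a fixed lengthscale.

**Theorem 3.3 (All kernels and designs).** *Under Assumption 3.2, for every $\alpha\in(0,1/2)$,*
$$\Lambda_n(\alpha)\le C(\log n)^{1/\beta}\qquad\text{and}\qquad\frac{\Lambda_n(\alpha)}{(\log n)^{1/\beta-1/2}}\longrightarrow\infty .$$
*In particular, $\Lambda_n(\alpha)\to\infty$ for Gaussian noise. If $k$ is a Matérn kernel of smoothness $\nu>0$, then $\Lambda_n(\alpha)\ge c(\log n)^{1/\beta-d/(4\nu+2d)}$.*

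See Appendix A.2 for the proof. To find the exponent within this range, we need to know where the band touches the data.

**Assumption 3.4.** The kernel is Matérn of smoothness $\nu>0$, and $\sigma$ is Hölder continuous. The $X_i$ are i.i.d. with an atomless law $P$ on $\mathcal X$ such that $P(B(x,\rho))\ge c\rho^d$ for all $x\in\mathcal X$ and $\rho\le1$.

For $t\ge1$, replace $P_n$ by $P$ in $J$, and minimize subject to $f_A\ge t\sigma$ on all of $\mathcal X$. This deterministic obstacle problem has a solution $A_t$. There is a unique finite positive measure $\mu_t$ on $\mathcal X$ such that
$$2\lambda_2A_t=[S(\mu_t)-bS(P)-\lambda_1\mathrm{Id}]_+,\qquad f_{A_t}=t\sigma\ \text{ on }\operatorname{supp}\mu_t,\tag{5}$$
and its mass is of order $t$ (Appendices A.1 and A.3).

**Definition 3.5.** The problem has *contact dimension* $D\in[0,d]$ if the following hold uniformly over large $t$ and $\rho\in(0,1]$:

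1. every ball of radius $\rho$ has $\mu_t$-mass at most $Ct\rho^D$;
2. some union of at most $C\rho^{-D}$ balls of radius $\rho$ has $\mu_t$-mass at least $ct$.

Thus $D$ is the lowest dimension on which a fixed fraction of the mass sits.

**Theorem 3.6 (Growth of the threshold).** *Suppose that Assumptions 3.2 and 3.4 hold and that the contact dimension is $D$. Set*
$$\kappa=\frac{D}{4\nu+2D},\qquad u_n=(\log n)^{1/\beta-\kappa}(\log\log n)^{\kappa}.$$
*Then, for every $\alpha\in(0,1/2)$,*
$$\frac{c\,u_n}{\sqrt{\log\log n}}\ \le\ \Lambda_n(\alpha)\ \le\ C\,u_n .$$
*If $D>0$, this holds for every $\alpha\in(0,1)$, so that $\log\lambda_n^\star/\log\log n\to1/\beta-\kappa$ in probability.*

The proof is in Appendix A.3. Since $1/\beta<\kappa$ exactly when $\beta>2+4\nu/D$, we obtain the following.

**Corollary 3.7 (Phase transition).** *In the setting of Theorem 3.6 with $D>0$, fix any $\lambda>0$. The probability that the band is symmetric tends to $1$ if $\beta>2+4\nu/D$, and to $0$ if $\beta<2+4\nu/D$.*

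The exponent has an informal explanation. The largest residuals have size $t=(\log n)^{1/\beta}$ and fluctuate by $t/\log n$. A patch of radius $\rho$ carries contact mass $t\rho^D$, and moving this mass to a single point bends the band by $t\rho^{D+2\nu}$. Equating the two scales gives about $(\log n)^{2\kappa}$ contact points. Their random signs then reduce the total mass $t$ by the square root of this number.

### 3.2 Penalty tuning

These results rule out a universal default penalty, but Theorem 3.1 provides a data-driven one. Solve (2) once. Fix an integer $B\ge1/\alpha$, draw $B$ independent uniform sign vectors, and evaluate the threshold formula with each of them in place of $\varepsilon$. Let $\widehat\lambda$ be the $\lceil(1-\alpha)(B+1)\rceil$-th smallest value.

**Proposition 3.8.** *Solve (1) with $\lambda=\widehat\lambda$.*

1. *If, given $(X_i,y_i)_{i\le n}$, the signs are independent and uniform, then the band is symmetric with probability at least $1-\alpha$, for every $n$.*
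2. *Let $(X_i,y_i)_{i\le n}$ be distributed as in Theorem 3.6. Suppose that the signs are conditionally independent, with conditional mean at least $e_n$ whenever $y_i\ge\frac12\sigma(X_i)(\log n)^{1/\beta}$. If $e_n(\log n/\log\log n)^\kappa\to\infty$, then the band is asymmetric with probability tending to one.*

The proof is in Appendix A.4. The rule does not use the calibration set, so it preserves conformal coverage.

## 4. Analytical test cases

We now compute the contact dimension in concrete models.

**Proposition 4.1.** *Suppose that Assumptions 3.2 and 3.4 hold, with $P$ uniform on $\mathcal X$.*

1. *If $\mathcal X$ is a sphere in $\mathbb R^d$, $d\ge2$, and $\sigma$ is constant, then $D=d-1$.*
2. *Let $\nu>2$, let $\mathcal X$ be a convex body and let $\sigma$ be convex. Suppose that the lengthscale is at least $C_{\nu,d}\operatorname{diam}\mathcal X$, for a suitable constant $C_{\nu,d}$. If $\mathcal X$ is a ball and $\sigma$ is radial, then $D=d-1$. If $\mathcal X$ is a polytope, then $D=0$ and, with probability tending to one,*
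$$c(\log n)^{1/\beta}\le\lambda_n^\star\le C(\log n)^{1/\beta}.$$
3. *If $b=\lambda_1=0$ and $\mathcal X=[0,1]^d$, then every $D\in[0,d]$ occurs for some $\sigma$.*

The proof is in Appendix A.5. By item 3, every exponent between the Matérn bounds of Theorem 3.3 is attained. By item 1, for each $\beta>2$, a rough enough Matérn kernel on the circle has a vanishing threshold. Gaussian noise is therefore the exact boundary for divergence with all kernels.

For the Matérn 5/2 kernel used by Allain et al. (2026), items 1 and 2 give the following values.

| Domain | $D$ | Exponent of $\log n$ for Gaussian noise | Critical $\beta$ |
|---|---|---|---|
| Polytope | 0 | 1/2 | none |
| Circle or disc | 1 | 5/12 | 12 |
| Sphere or ball in $\mathbb R^3$ | 2 | 5/14 | 7 |

Their test cases 1 and 6 have Gaussian noise and a convex scale function on an interval or a cube. With the true regression function and a large lengthscale, they belong to the first row. There, symmetric noise requires a penalty of order $\sqrt{\log n}$, the same order as if all residuals had the same sign.

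## 5. Conclusion

The operator penalty reaches exact symmetry at a finite threshold, which measures the imbalance of signs in the contact measure. Under symmetric noise, its growth is governed by the tail exponent, the kernel smoothness and the contact dimension.

The analysis has limitations. The predictive model and the other hyperparameters are held fixed, so data-dependent rescaling of the objective and lengthscale selection are not covered. Our results concern exact symmetry, and do not assert that the gap between the two sides is large below the threshold. Finally, we do not claim that every model has a contact dimension, and the factor $\sqrt{\log\log n}$ leaves the critical case $\beta=2+4\nu/D$ open.

## A. Proofs

Appendix A.1 proves the exact threshold, A.2 the bounds for all kernels, A.3 the main theorem, A.4 the tuning rule and A.5 the test cases.

We use two standard facts about $J$, viewed as a function on self-adjoint Hilbert–Schmidt operators. First, $G\in\partial J(A)$ if and only if $2\lambda_2A=[G-bS(P_n)-\lambda_1\mathrm{Id}]_+$, which is the conjugacy formula of Marteau-Ferey et al. (2020). Second, strong convexity gives
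$$\langle G-G',A-A'\rangle\ge2\lambda_2\|A-A'\|_F^2\qquad\text{for }G\in\partial J(A),\ G'\in\partial J(A').\tag{6}$$

### A.1 Exact threshold

By compactness, $\mathcal X$ is covered by finitely many sets $\{x:k(x,z_j)\ge1/2\}$ with $z_j\in\mathcal X$. The operator $A_0=4\sum_j\Phi_{z_j}$ satisfies $f_{A_0}\ge1$ on $\mathcal X$. Hence Slater's condition holds for (1), for (2), and for the obstacle problem with constraints in $C(\mathcal X)$. The Lagrange multiplier theorem (Luenberger, 1969, §8.3) then yields (3) and (5).

**Lemma A.1.** *The multiplier vector of (2) is unique, and it is a continuous function of $y\in(0,\infty)^n$.*

*Proof.* Multiplying the operator inside the brackets in (3) by $\widehat A$ gives
$$S(\widehat\mu)\widehat A=(bS(P_n)+\lambda_1\mathrm{Id}+2\lambda_2\widehat A)\widehat A.\tag{7}$$
Two multiplier vectors therefore satisfy $\sum_i(\gamma_i-\gamma_i')\,\phi(X_i)\otimes\widehat A\phi(X_i)=0$. The $\phi(X_i)$ are linearly independent, and $\|\widehat A\phi(X_i)\|\ge f_{\widehat A}(X_i)\ge y_i>0$. Thus $\gamma=\gamma'$.

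The multiplier vectors are the subgradients of the optimal value, which is a finite convex function of $y$. A convex function with unique subgradients on an open set is continuously differentiable there (Rockafellar, 1970, Theorems 25.1 and 25.5). ∎

**Lemma A.2.** *Let $(A,\mu,R)$ be either $(\widehat A,\widehat\mu,\max_iy_i)$ or $(A_t,\mu_t,t\max\sigma)$. Then*
$$R\le\|A\|_F\le\operatorname{Tr}A\le\frac{|\mu|}{2\lambda_2}\le C(1+R),\qquad\int f_A\,d\mu\ge2\lambda_2R^2 .$$

*Proof.* Feasibility and $f_A\le\|A\|_F$ give the first inequality. Taking the trace in (3) or (5) over the range of $A$ gives $2\lambda_2\operatorname{Tr}A\le\operatorname{Tr}S(\mu)=|\mu|$. The trace of (7), or of its analogue for (5), gives $\int f_A\,d\mu\ge2\lambda_2\|A\|_F^2$.

Comparing the objective at $A$ with its value at the feasible point $RA_0$ gives $\|A\|_F\le C(1+R)$. Since $S(\mu)\preceq2\lambda_2A+(b+\lambda_1)\mathrm{Id}$,
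$$\tfrac14\,\mu\{k(\cdot,z_j)\ge\tfrac12\}\le\langle S(\mu),\Phi_{z_j}\rangle\le C(1+R).$$
Summing over $j$ bounds $|\mu|$. ∎

*Proof of Theorem 3.1.* Compressing operators to $\mathcal H_n$ preserves their values at the $X_i$ and increases none of the norms, so we work on $\mathcal H_n$.

With either penalty, suppose that the optimal functions agree at all the $X_i$. Replacing both operators by their average preserves feasibility and makes the penalty zero. Strict convexity of $J$ then forces $A_{\rm low}=A_{\rm up}$, and this common operator solves (2). It therefore suffices to decide when $(\widehat A,\widehat A)$ is optimal.

At zero, the squared Frobenius norm has zero gradient, and the subdifferential of the nuclear norm is the unit ball of the operator norm. Hence $(\widehat A,\widehat A)$ solves (1) if and only if there are multipliers $\gamma^{\rm up},\gamma^{\rm low}\ge0$, supported on active constraints, and a self-adjoint $W$ with $\|W\|_{\rm op}\le\lambda$, such that
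$$\sum_i\gamma_i^{\rm up}\Phi_{X_i}-W\in\partial J(\widehat A),\qquad\sum_i\gamma_i^{\rm low}\Phi_{X_i}+W\in\partial J(\widehat A).$$
Averaging shows that $(\gamma^{\rm up}+\gamma^{\rm low})/2$ is a multiplier vector of (2), so it equals $\gamma$. The upper constraint is slack when $r_i<0$, and the lower one is slack when $r_i>0$. The only candidates are thus $\gamma_i^{\rm up}=(1+\varepsilon_i)\gamma_i$ and $\gamma_i^{\rm low}=(1-\varepsilon_i)\gamma_i$, and these are supported on active constraints.

With $Z=T-W$, the two inclusions become $S(\widehat\mu)\pm Z\in\partial J(\widehat A)$. Since
$$S(\widehat\mu)-bS(P_n)-\lambda_1\mathrm{Id}=2\lambda_2\widehat A-N,$$
they hold if and only if $N\mp Z\succeq0$ and $(N\mp Z)\widehat A=0$. The second condition follows from the first, because then $0\preceq N\mp Z\preceq2N$, while $N\widehat A=0$. This proves the formula for $\lambda_n^\star$. It also shows that every admissible $Z$ satisfies
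$$(T-Z)\widehat A=T\widehat A=\sum_i\varepsilon_i\gamma_i\,\phi(X_i)\otimes\widehat A\phi(X_i).\tag{8}$$
The trace of (8) is $\sum_i\gamma_ir_i$, which gives the lower bound in (4). Taking $Z=0$ gives the upper bound.

Since $\widehat A\ne0$, (3) implies $\gamma\neq0$. As in Lemma A.1, the right side of (8) is then non-zero, so $\lambda_n^\star>0$. Finally, the training set penalty has zero gradient at $(\widehat A,\widehat A)$. Optimality of this pair would give the above inclusions with $W=0$, contradicting $\lambda_n^\star>0$. ∎

### A.2 Bounds for all kernels

Write $w_i=\gamma_iy_i$, so that $\sum_i\gamma_ir_i=\sum_i\varepsilon_iw_i$.

**Lemma A.3.** *Fix $(X_i,y_i)_{i\le n}$ and let the signs be independent and uniform. Then $\mathbb E(\lambda_n^\star)^2\le\|\gamma\|_2^2$ and, for all $z>0$,*
$$\mathbb P\Big(\Big|\sum_i\varepsilon_iw_i\Big|\ge\tfrac14\|w\|_2\Big)\ge\tfrac12,\qquad\mathbb P\Big(\Big|\sum_i\varepsilon_iw_i\Big|\le z\Big)\le\frac{Cz}{\sqrt{\sum_i\min(w_i,z)^2}} .$$

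*Proof.* The first claim follows from (4) and $\mathbb E\|T\|_F^2=\|\gamma\|_2^2$.

If some $w_j\ge\|w\|_2/4$, then, whatever the other signs, one of the two values of $\varepsilon_j$ makes the absolute sum at least $w_j$. Otherwise, the Berry–Esseen theorem (Shevtsova, 2010) bounds the Kolmogorov distance from the normalized sum to the standard normal law by $0.56\sum_iw_i^3/\|w\|_2^3\le0.14$. The complementary event then has probability at most $0.2+0.28<1/2$.

The last claim is the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2), applied with window $2z$ for the sum and $\min(w_i,z)$ for the summands. ∎

For $i\in I$, let $\pi_i>0$ be the Frobenius distance from $\Phi_{X_i}$ to the span of $\{\Phi_{X_j}:j\in I\setminus\{i\}\}$, and set
$$Q=\sum_{i\in I}\pi_i^{-2}.$$
This quantity is large when contact points cluster. We control it by integration by parts, in the spirit of Stein (1981). For a related use of derivatives to count interpolated points, see Li et al. (2007). Here we differentiate the multipliers rather than the fitted values.

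**Lemma A.4.** *Fix the design. Let the $y_i$ be independent with positive densities $p_i$ on $(0,\infty)$, and let $q_i(u)=\mathbb P(y_i>u)/p_i(u)$. Then*
$$2\lambda_2\,\mathbb E\sum_{i\in I}\frac{q_i(y_i)}{\pi_i^2}\le\mathbb E|\widehat\mu| .$$

*Proof.* Increase $y_i$ by $\tau>0$, and mark the new data and solution with primes. By (6),
$$2\lambda_2\|\widehat A'-\widehat A\|_F^2\le\sum_j(\gamma_j'-\gamma_j)\big(f_{\widehat A'}(X_j)-f_{\widehat A}(X_j)\big)\le\tau(\gamma_i'-\gamma_i).$$
The second inequality holds because, by complementary slackness, its right side minus its left side equals
$$\sum_j\gamma_j'\big(f_{\widehat A}(X_j)-y_j\big)+\sum_j\gamma_j\big(f_{\widehat A'}(X_j)-y_j'\big)\ge0.$$
In particular, $\gamma_i$ is non-decreasing in $y_i$.

Suppose that $i\in I$. For small $\tau$, Lemma A.1 gives $I\subset I'$. Then $\langle\widehat A'-\widehat A,\Phi_{X_j}\rangle$ equals $\tau$ for $j=i$ and $0$ for the other $j\in I$. Hence $\tau\le\pi_i\|\widehat A'-\widehat A\|_F$, and so $(\gamma_i'-\gamma_i)/\tau\ge2\lambda_2\pi_i^{-2}$.

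Fix the other coordinates of $y$. Let $g(u)$ be the value of $2\lambda_2\pi_i^{-2}$ at $y_i=u$, with $g(u)=0$ if $i\notin I$. A non-negative, non-decreasing function dominates the integral of its derivative, so $\gamma_i\ge\int_0^{y_i}g$. Integrating over $y_i$,
$$\mathbb E_{y_i}\gamma_i\ge\int_0^\infty g(u)\,\mathbb P(y_i>u)\,du=\mathbb E_{y_i}[g(y_i)q_i(y_i)].$$
It remains to integrate over the other coordinates and sum over $i$. ∎

From now on, set $L=\log n$, $t=L^{1/\beta}$ and $R=\max_iy_i$. Under Assumption 3.2, $\mathbb ER\le Ct$, and $ct\le R\le Ct$ with probability tending to one. The ratio of the tail of $|\xi_1|$ to its density satisfies
$$\int_0^\infty e^{z^\beta-(z+v)^\beta}\,dv\ge e^{-\beta}(1+z)^{1-\beta},\tag{9}$$
as one sees by restricting to $v\le(1+z)^{1-\beta}$. Therefore $q_i(y_i)\ge c(1+R)^{1-\beta}$. Lemmas A.2 and A.4 and Markov's inequality give
$$Q=O_{\mathbb P}(t^{\beta-1}\cdot t)=O_{\mathbb P}(L).\tag{10}$$

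For a Matérn kernel, we take $\mathcal H=H^s(\mathbb R^d)$ with $s=\nu+d/2$. Its spectral density satisfies $p(\omega)\asymp(1+|\omega|^2)^{-s}$. The dual norm of a signed measure is
$$\|\mu\|_{-s}^2=\iint k\,d\mu\,d\mu=\int|\mathcal F\mu|^2\,p,$$
where $\mathcal F$ is the Fourier transform. The spectral density of $k^2$ is $p*p$. We have $p*p\le Cp$, because one of $|\omega'|$ and $|\omega-\omega'|$ is at least $|\omega|/2$. This proves the first bound below. The second follows by duality, and the third by taking $A=u\otimes v$:
$$\|S(\mu)\|_F\le C\|\mu\|_{-s},\qquad\|f_A\|_{\mathcal H}\le C\|A\|_F,\qquad\|uv\|_{\mathcal H}\le C\|u\|_{\mathcal H}\|v\|_{\mathcal H}.\tag{11}$$

**Lemma A.5.** *For a Matérn kernel, any $K$ balls of radius $\rho$ contain in total at most $C(K+\rho^{2\nu}Q)$ contact points.*

*Proof.* Let $n_0$ exceed by one the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$. Given $n_0$ contact points in one ball, choose a measure $\mu=\sum_ja_j\delta_{X_j}$ on them that annihilates these polynomials, with $\max_j|a_j|=1$. Taylor's formula gives $|\mathcal F\mu(\omega)|\le C\min(1,\rho|\omega|)^{\lfloor\nu\rfloor+1}$. By (11),
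$$\|S(\mu)\|_F^2\le C\int\min(1,\rho|\omega|)^{2\lfloor\nu\rfloor+2}\,|\omega|^{-2\nu-d}\,d\omega=C_1\rho^{2\nu}.$$
An index with $|a_i|=1$ thus has $\pi_i^2\le C_1\rho^{2\nu}$. Consequently, each ball contains fewer than $n_0$ contact points with $\pi_i^2>C_1\rho^{2\nu}$. The remaining contact points number at most $C_1\rho^{2\nu}Q$. ∎

*Proof of Theorem 3.3.* The upper bound follows from $\lambda_n^\star\le|\widehat\mu|\le C(1+R)$.

By Lemma A.2 and the Cauchy–Schwarz inequality, $\|w\|_2\ge2\lambda_2R^2/\sqrt{|I|}$. Together with (4) and Lemma A.3, this gives $\lambda_n^\star\ge ct/\sqrt{|I|}$ with probability at least $1/2-o(1)$.

For $\eta>0$, partition $\mathcal X$ into a finite number $K_\eta$ of cells on which $\|\Phi_x-\Phi_{x'}\|_F^2\le\eta$. A contact point that shares its cell with another has $\pi_i^2\le\eta$, so $|I|\le K_\eta+\eta Q$. Since $\eta$ is arbitrary, (10) gives $|I|=o_{\mathbb P}(L)$. For a Matérn kernel, apply Lemma A.5 with $\rho=L^{-1/(2\nu+d)}$ and $K\le C\rho^{-d}$ to obtain $|I|=O_{\mathbb P}(L^{d/(2\nu+d)})$. Both lower bounds follow, because $\alpha<1/2$. ∎

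### A.3 Growth of the threshold

The positive part in (3) discards much of the spectrum of $S(\widehat\mu)$. We first show that the operator still determines the measure in a stable way.

**Lemma A.6.** *Let $k$ be Matérn and $t\ge1$. Let $(A,\mu)$ and $(A',\mu')$ satisfy the operator identity in (5), with probability measures $P_1$ and $P_2$ respectively in place of $P$. Suppose that $\mu,\mu'$ are positive measures on $\mathcal X$ of mass at most $C_0t$, and that $f_{A'}\ge t/C_0$ on $\mathcal X$. Then, with $C$ independent of $t$,*
$$\|\mu-\mu'\|_{-s}\le CE,\qquad\text{where }E=\|A-A'\|_F+\|S(P_1-P_2)\|_F .$$

*Proof.* Put $\Delta=\mu-\mu'$. The operators $A$, $A'$ and $S(\mu)$ have Frobenius norm at most $Ct$. Identity (7) holds for both pairs, so
$$\|S(\Delta)A'\|_F\le\|S(\mu)(A'-A)\|_F+\|S(\mu)A-S(\mu')A'\|_F\le CtE .$$
Let $(\psi_j)$ be an orthonormal basis of $\mathcal H$. Set $v_j=A'\psi_j$ and $g=\sum_jv_j^2=f_{A'^2}$. Then $g\ge f_{A'}^2\ge t^2/C_0^2$ on $\mathcal X$, and $\|g\|_{\mathcal H}\le Ct^2$ by (11). For $v\in\mathcal H$, (11) and the Cauchy–Schwarz inequality give
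$$\Big|\int vg\,d\Delta\Big|=\Big|\sum_j\langle vv_j,S(\Delta)v_j\rangle\Big|\le C\|v\|_{\mathcal H}\|A'\|_F\|S(\Delta)A'\|_F\le Ct^2E\,\|v\|_{\mathcal H}.$$

Choose a smooth function $F$ with $F(0)=0$ and $F(z)=1/z$ for $z\ge C_0^{-2}$. For $s>d/2$, composition with a smooth function vanishing at zero maps bounded sets of $H^s$ to bounded sets (Bahouri et al., 2011, Theorem 2.87). Hence $\|F(g/t^2)\|_{\mathcal H}\le C$. For any $u\in\mathcal H$, the choice $v=uF(g/t^2)$ satisfies $vg=t^2u$ on $\mathcal X$. It follows that $|\int u\,d\Delta|\le CE\|u\|_{\mathcal H}$. ∎

In particular, the measure $\mu_t$ in (5) is unique. Set $\delta=(\log L)/L$, so that $u_n=t\delta^\kappa$.

**Lemma A.7.** *Under Assumptions 3.2 and 3.4, with probability tending to one,*
$$y_i\le t\sigma(X_i)+Ct\delta\ \text{ for all }i,\qquad f_{\widehat A}\ge t\sigma-Ct\delta\ \text{ on }\mathcal X,\qquad\|\widehat\mu-\mu_t\|_{-s}\le Ct\sqrt\delta .$$

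*Proof.* For $z\ge1$ we have $\mathbb P(|\xi_1|>z)\le Ce^{-z^\beta}$. Thus $n\,\mathbb P(|\xi_1|>t(1+\delta))\le C/L$, which proves the first claim. Lemma A.2 then bounds $\|\widehat A\|_F$ and $|\widehat\mu|$ by $Ct$.

Choose $h>0$ such that $\sigma$ and $x\mapsto\Phi_x$ are both $h$-Hölder. Cover $\mathcal X$ by $CL^{d/h}$ balls of radius $L^{-1/h}$ centered in $\mathcal X$, and set $a=d/h+2$. By (9),
$$\mathbb P\big(|\xi_1|>t(1-a\delta)\big)\ge cL^{a-1}/n.$$
Each ball therefore contains a point $X_i$ with $|\xi_i|>t(1-a\delta)$, except with probability at most $e^{-cL}$. A union bound, the constraints $f_{\widehat A}(X_i)\ge y_i$ and Hölder continuity prove the second claim.

We have $f_{A_t}\ge t\sigma$ on $\mathcal X$, with equality on the support of $\mu_t$. The first two claims and (3) then give
$$\langle S(\widehat\mu-\mu_t),\widehat A-A_t\rangle\le\sum_i\gamma_i\big(y_i-t\sigma(X_i)\big)+\int(t\sigma-f_{\widehat A})\,d\mu_t\le Ct^2\delta .$$
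Since $S(\mu_t)+bS(P_n-P)\in\partial J(A_t)$, inequality (6) yields
$$2\lambda_2\|\widehat A-A_t\|_F^2\le Ct^2\delta+b\|S(P_n-P)\|_F\|\widehat A-A_t\|_F .$$
As $\mathbb E\|S(P_n-P)\|_F^2\le1/n$, both $\|S(P_n-P)\|_F$ and $\|\widehat A-A_t\|_F$ are at most $Ct\sqrt\delta$ with probability tending to one. Lemma A.6 gives the last claim. ∎

*Proof of Theorem 3.6.* We work on the event of Lemma A.7, which does not depend on the signs. Let $\chi$ be a smooth probability density supported in the unit ball, and let $\chi_\rho=\rho^{-d}\chi(\cdot/\rho)$. For $\rho\le1$ we have $(1+|\omega|^2)^{s/2}|\mathcal F\chi(\rho\omega)|\le C\rho^{-s}$, so Plancherel's theorem gives
$$\|\chi_\rho*(\widehat\mu-\mu_t)\|_{L^2}\le C\rho^{-s}t\sqrt\delta .\tag{12}$$

**Upper bound.** Dropping non-negative cross terms gives $\|\chi_\rho*\widehat\mu\|_{L^2}^2\ge c\rho^{-d}\|\gamma\|_2^2$. By the first part of Definition 3.5,
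$$\|\chi_\rho*\mu_t\|_{L^2}^2\le|\mu_t|\,\|\chi_\rho*\mu_t\|_\infty\le Ct^2\rho^{D-d}.$$
Combining these bounds with (12) at $\rho=\delta^{1/(2\nu+D)}$,
$$\|\gamma\|_2\le Ct\big(\rho^{D/2}+\rho^{-\nu}\sqrt\delta\big)\le Cu_n .\tag{13}$$
Lemma A.3 now gives $\lambda_n^\star=O_{\mathbb P}(u_n)$.

**Lower bound.** Take $\rho=(M\delta)^{1/(2\nu+D)}$, where $M$ is a large constant. Consider the balls in the second part of Definition 3.5. Let $U$ and $U'$ be their unions after doubling and tripling the radii, respectively. The volume of $U$ is at most $C\rho^{d-D}$, so (12) gives
$$\widehat\mu(U')\ge\int_U\chi_\rho*\widehat\mu\ge ct-C\rho^{(d-D)/2-s}\,t\sqrt\delta=t\big(c-C/\sqrt M\big).$$
Fix $M$ so that the right side is at least $c_1t$ with $c_1>0$. Let $I_U$ be the set of contact points in $U'$, and put $a_n=u_n/\sqrt{\log L}$. Lemma A.5 and (10) give
$$|I_U|=O_{\mathbb P}(\rho^{-D}+\rho^{2\nu}L)=O_{\mathbb P}(\delta^{-2\kappa}\log L)=O_{\mathbb P}(t^2/a_n^2).\tag{14}$$
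At every contact point, $y_i=f_{\widehat A}(X_i)\ge ct$. Hence $\|w\|_2\ge ct^2/\sqrt{|I_U|}$. Since $\operatorname{Tr}\widehat A\le Ct$, inequality (4) and Lemma A.3 show that $\lambda_n^\star\ge ct/\sqrt{|I_U|}$ with probability at least $1/2-o(1)$. By (14), $\Lambda_n(\alpha)\ge ca_n$ for each $\alpha<1/2$.

**All levels when $D>0$.** Fix an integer $\ell\ge1$ and $\zeta>0$, and put $z=\zeta ta_n$. If at least $\ell$ of the $w_i$ exceed $z$, then $\sum_i\min(w_i,z)^2\ge\ell z^2$.

Otherwise, by (13) and $\kappa>0$, the indices with $w_i>z$ carry $\widehat\mu$-mass at most $\sqrt\ell\,\|\gamma\|_2=o(t)$. The remaining indices of $I_U$ carry mass at least $c_1t/2$, so $\sum_i\min(w_i,z)^2\ge ct^4/|I_U|$.

In both cases, Lemma A.3 bounds the conditional probability that $|\sum_i\varepsilon_iw_i|\le z$ by
$$C/\sqrt\ell+C\zeta a_n\sqrt{|I_U|}\,/t .$$
By (14), the upper limit of the unconditional probability is as small as we wish, once $\ell$ is large and $\zeta$ is small. Outside this event, (4) gives $\lambda_n^\star\ge c\zeta a_n$. ∎

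### A.4 Penalty tuning

*Proof of Proposition 3.8.* In item 1, $\lambda_n^\star$ and the $B$ simulated thresholds are exchangeable. Hence $\mathbb P(\lambda_n^\star\le\widehat\lambda)\ge1-\alpha$, and Theorem 3.1 applies.

In item 2, Theorem 3.6 gives $\widehat\lambda=O_{\mathbb P}(u_n)$. On the event of Lemma A.7, every contact point has $y_i\ge t\sigma(X_i)/2$. The conditional mean of $\sum_i\varepsilon_iw_i$ is then at least $ce_nt^2$, by Lemma A.2. Its conditional standard deviation is at most $\|w\|_2\le Ctu_n$, by (13). Since $e_nt/u_n\to\infty$, Chebyshev's inequality and (4) give $\lambda_n^\star/u_n\to\infty$ in probability. ∎

### A.5 Analytical test cases

*Proof of Proposition 4.1.* **Item 1.** The measure $\mu_t$ is unique, hence invariant under rotations. It is therefore uniform on the sphere, with mass of order $t$.

**Item 2.** Let $(A,\mu)$ be either $(A_t,\mu_t)$, or $(\widehat A,\widehat\mu)$ on the event of Lemma A.7. In both cases $|\mu|\asymp t$. The positive part is 1-Lipschitz in Frobenius norm, and each eigenvalue $e\geq0$ of $S(\mu)$ satisfies $(e-(e-\lambda_1)_+)^2\le\lambda_1e$. Thus
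$$\|2\lambda_2A-S(\mu)\|_F\le b+\sqrt{\lambda_1|\mu|}\le C\sqrt t .$$
Since $\nu>2$, the space $\mathcal H$ embeds in $C_b^2(\mathbb R^d)$. By (11),
$$2\lambda_2\nabla^2f_A(x)=\int\nabla_x^2\big[k(x,x')^2\big]\,d\mu(x')+O(\sqrt t).$$
The Hessian under the integral is negative definite at $x=x'$. By continuity and scaling, it is at most $-c\,\mathrm{Id}$ on $\mathcal X\times\mathcal X$ when the lengthscale is at least $C_{\nu,d}\operatorname{diam}\mathcal X$. Hence, for large $t$, the function $f_A-t\sigma$ is strongly concave with modulus $ct$.

A non-negative, strictly concave function can vanish only at extreme points, so $\mu_t$ is supported on the extreme points of $\mathcal X$. For a ball with radial $\sigma$, invariance under the orthogonal group makes $\mu_t$ uniform on the boundary, and $D=d-1$. For a polytope, $\mu_t$ is supported on the finite vertex set $V$, and $D=0$.

It remains to prove the two-sided bound for polytopes. By Lemma A.7, the function $g=f_{\widehat A}-t\sigma+Ct\delta$ is non-negative on $\mathcal X$ and is $O(t\delta)$ at contact points. Write $x=\sum_{v\in V}a_vv$ as a convex combination of vertices. Strong concavity gives
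$$g(x)\ge ct\sum_{v,v'}a_va_{v'}|v-v'|^2\ge ct\big(1-\max_va_v\big)\ge ct\operatorname{dist}(x,V).$$
Every contact point is therefore within $C\delta$ of a vertex. Since $x\mapsto\Phi_x$ is Lipschitz, two contact points near the same vertex would force $Q\ge c\delta^{-2}$. By (10), this has probability tending to zero.

So, with probability tending to one, $|I|\le|V|$ and the matrix $(k(X_i,X_j))_{i,j\in I}$ has smallest eigenvalue at least $c$. Then (8) and Lemma A.2 give
$$(\lambda_n^\star)^2\|\widehat A\|_F^2\ge\|T\widehat A\|_F^2\ge c\sum_{i\in I}\gamma_i^2\|\widehat A\phi(X_i)\|^2\ge c\|w\|_2^2\ge ct^4 .$$
Hence $\lambda_n^\star\ge ct$, whatever the signs. The upper bound is $\lambda_n^\star\le|\widehat\mu|\le Ct$.

**Item 3.** Choose a probability measure $\mu_0$ on $[0,1]^d$ with $\mu_0(B(x,\rho))\asymp\rho^D$ for $x$ in its support and $\rho\le1$. One can take a point mass if $D=0$, Lebesgue measure if $D=d$, and a product of self-similar Cantor measures otherwise. The function $\sigma=f_{S(\mu_0)}$ is positive and Hölder continuous. The pair $A_t=tS(\mu_0)$, $\mu_t=2\lambda_2t\mu_0$ is feasible and satisfies (5), so the contact dimension is $D$. ∎
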